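# Local Minima of Low-Rank Optimal Transport Converge to the Monge Map for Smooth Densities on Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) searches for a minimum-cost coupling of nonnegative rank $r$. The problem is non-convex and is usually solved by local descent, so a basic question is whether it has poor local minima that persist as the rank grows. We show that it does not, for the squared Euclidean cost and positive $C^2$ densities on axis-parallel boxes in $\mathbb R^d$. *Every* local minimum has cost within $Cr^{-\delta}$ of the full-rank optimum, for some $\delta>0$, and therefore converges to the Monge map. In the plane the bound improves to $C_\varepsilon r^{-1+\varepsilon}$, while even the global minimum has error at least of order $r^{-1}$. We assume nothing about the initialization or the inner marginal. The main step is a unique continuation principle: if one latent component of a local minimum has small mass, then all of them do. The conclusion fails for first-order stationary points, and it does not hold uniformly over densities that are only bounded above and below.

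## 1 Introduction

Optimal transport compares two distributions through a coupling of least cost. Storing a coupling takes quadratic space, and this has motivated *low-rank* OT, which routes all mass through $r$ latent components. Forrow et al. (2019) introduced such factored couplings, and Scetbon et al. (2021) optimized them for general costs by mirror descent. Halmos et al. (2024) used the latent coupling (LC) factorization of Lin et al. (2021) to split each descent step into three OT problems. Jawanpuria and Mishra (2026) gave second-order Riemannian solvers.

These are local methods, but the guarantees on solution quality concern other objects. Scetbon and Cuturi (2022) bound the gap between the *global* rank-$r$ optimum and the full-rank cost. Schmidt et al. (2026) approximate the rank-$r$ cost within a constant factor by first solving full-rank OT and then clustering. Neither result applies to an arbitrary local minimum. The experiments discussed by Scetbon and Cuturi (2022) suggest that attracting local minima are good. Halmos et al. (2024) list sensitivity to initialization as a main limitation of low-rank solvers. They also ask what a low-rank factorization captures when the optimal plan is a Monge map.

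The difficulty lies in the *inner marginal* $g$, the vector of component masses, which is itself an optimization variable. A local minimum might spend almost all of its rank on components of negligible mass and leave a few large components to carry the transport. Raising the rank would then achieve nothing. At a global minimum, one can test against deleting a small component and splitting a large one. Graf et al. (2012) prove that cell masses are locally comparable for globally optimal quantizers. Deleting and splitting is not a local move, however, and for rough densities such traps exist (Section 4.2).

**Contributions.** For the quadratic cost and positive $C^2$ densities on boxes, we prove the following.

1. Every local minimum satisfies $\max_k g_k\le C(\min_k g_k)^\delta$.
2. Every local minimum has excess cost at most $Cr^{-\delta}$. Its mean squared distance to the Monge map obeys the same bound.
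3. For $d=2$, the excess cost is at most $C_\varepsilon r^{-1+\varepsilon}$ for every $\varepsilon>0$, and the exponent $1$ cannot be improved.

The proof uses a monotonicity formula for factored couplings and a weighted estimate that propagates smallness of the components from one point to the whole domain.

## 2 Background

**Wasserstein OT.** Throughout, $d\ge2$ and we make the following assumption.

> **(S)** The probability measures $\mu,\nu$ are supported on closed axis-parallel boxes in $\mathbb R^d$, on which their densities $f_\mu,f_\nu$ are positive and $C^2$.

The optimal plan for the cost $\frac12|x-y|^2$ is induced by a Monge map $\nabla\Phi$, with $\Phi$ convex (Brenier, 1991). The *excess cost* of a coupling $\pi$ is
$$\mathcal E(\pi)=\int\tfrac12|x-y|^2\,d\pi-\int\tfrac12|x-\nabla\Phi(x)|^2\,d\mu .$$

**Low-rank regularization.** A *factored coupling* of rank $r$ consists of nonnegative measures $\mu_k,\nu_k$, $1\le k\le r$, with
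$$\sum_k\mu_k=\mu,\qquad \sum_k\nu_k=\nu,\qquad \mu_k(\mathbb R^d)=\nu_k(\mathbb R^d)=g_k>0 .$$
Its plan is $\pi=\sum_k\mu_k\otimes\nu_k/g_k$. This is the population form of $Q\,\mathrm{diag}(1/g)R^{\mathrm T}$. Let $a_k$ and $b_k$ be the barycenters of $\mu_k$ and $\nu_k$. Minimizing the cost is equivalent to maximizing
$$G=\sum_k g_k\langle a_k,b_k\rangle .$$

**Local minima.** A factored coupling is a *local minimum* if no factored coupling with factors sufficiently close in total variation has smaller cost. The neighborhood may be arbitrarily small, and $g$ varies freely within it. If a plan is locally optimal among plans of nonnegative rank at most $r$, weakly or in total variation, then each of its factorizations is a local minimum in this sense.

**Latent couplings.** An LC factorization can be rewritten as a factored coupling without changing the plan (Halmos et al., 2024, Appendix A). Our results apply whenever this diagonal form is a local minimum. In particular, they apply to local minima of the LC objective whose latent coupling is diagonal.

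## 3 Local minima of low-rank OT

### 3.1 Convergence to the Monge map

**Theorem 3.1.** *Assume (S). There are $C,\delta>0$, depending only on $\mu$ and $\nu$, such that every local minimum of every rank $r$ satisfies*
$$\max_k g_k\le C\big(\min_k g_k\big)^\delta\qquad\text{and}\qquad\mathcal E(\pi)\le Cr^{-\delta}.$$

**Theorem 3.2.** *Assume (S) and $d=2$. For each $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(\mu,\nu)$ such that every local minimum of rank $r$ satisfies $\mathcal E(\pi)\le C_\varepsilon r^{-1+\varepsilon}$.*

The next statement is a standard consequence of the regularity of $\Phi$.

**Proposition 3.3.** *Assume (S). Up to constants depending only on $\mu,\nu$, every factored coupling of rank $r$ satisfies*
$$\mathcal E(\pi)\asymp\int|y-\nabla\Phi(x)|^2\,d\pi\gtrsim r^{-2/d}.$$

Local minima thus recover the Monge map. By Jensen's inequality, so do the piecewise constant maps sending the support of $\mu_k$ to $b_k$. In the plane, the excess costs of the worst local minimum and of the global minimum differ by a factor $r^{o(1)}$.

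### 3.2 Structure of the proof

**Cells are round.** At a local minimum, $\mu_k$ and $\nu_k$ are the restrictions of $\mu$ and $\nu$ to convex cells $A_k$ and $B_k$. These are the linearity regions of two convex potentials $\varphi$ and $\psi$ (Appendix A). A second variation shows that $B_k$ is comparable to a dilate of the polar body of $A_k$. This yields affine-invariant bounds on both potentials (Appendix B).

**Most scales are flat.** After centering at any component, the product
$$t^{-d}\int e^{-\varphi/t}\,d\mu\int e^{-\psi/t}\,d\nu$$
is monotone in $t$ up to an integrable error. A cell comparable in size to the scale $t$ changes it by a definite amount. So at all but boundedly many dyadic scales above that of the component, the plan is close to a linear map (Appendix C).

**Smallness propagates.** At a flat scale, we compare the plan with an exact local solution of the Monge–Ampère equation. The deviation defines a stress tensor that is almost divergence-free. Because cells are round, this forces the relative size of the cells to decrease as one zooms out (Appendix D). A connectedness argument then gives Theorem 3.1.

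In the plane, the stress tensor defines a quasiconformal map with distortion strictly less than $3$. This is exactly the range in which the theorem of Astala (1994) bounds the number of cells, and Theorem 3.2 follows (Appendix E).

Several tools have antecedents. Our use of sublevel sets follows Caffarelli (1992). The product above is a variant of the functional volume product (Artstein-Avidan et al., 2004), and Collins and Tong (2025) found a different monotonicity formula for full-rank OT maps. Comparison with the linearized equation at a superlinear error is in the spirit of Goldman and Otto (2020).

## 4 Examples

### 4.1 Stationarity is not enough

Let $\mu=\nu$ be uniform on $[0,1]^d$, and let $A_k=B_k$ be $r$ parallel slabs of equal width. They form a centroidal Voronoi partition, so the first-order conditions of Lemma A.1 hold. Yet $\mathcal E\ge(d-1)/12$ for every $r$. Mérigot et al. (2021) use this example for quantization.

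### 4.2 Bounded densities are not enough

**Proposition 4.1.** *There is $c_d>0$ such that, for every $r$, some $\mu=\nu$ on $[0,1]^d$ with density in $[c_d,1/c_d]$ has a rank-$r$ local minimum with $\mathcal E\ge c_d$.*

*Proof.* Let $z_k=2^{-k}(1,\dots,1)$ for $1\le k\le r$. The Voronoi cell of $z_k$ in the cube has diameter $O(2^{-k})$ and touches only the cells of $z_{k\pm1}$. It contains a ball $P_k$ centered at $z_k$ whose radius and distance from the cell boundary are both of order $2^{-k}$.

Take the density proportional to $1+\sum_k(K+\ell_k)1_{P_k}$. Here $\ell_k$ is linear in $x-z_k$ and is chosen to make $z_k$ the barycenter of its cell. It is bounded on $P_k$ independently of $K$, $k$ and $r$.

Let $F(z)=\int\min_k|x-z_k|^2d\mu$, and move the centers by sufficiently small vectors $v_k$. Before normalizing the density, the cost of the old assignment grows by at least $cK\sum_k2^{-kd}|v_k|^2$. Reassignment occurs in layers of thickness $O(|v_k|+|v_{k+1}|)$, where the density is $1$, and saves at most $C\sum_k2^{-kd}|v_k|^2$. For large $K=K(d)$, therefore, $z$ locally minimizes $F$.

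Use the Voronoi partition for both factors. Any nearby factorization has $\sum_k\int|x-\tilde a_k|^2d\tilde\mu_k\ge F(\tilde a)\ge F(z)$. Equivalently, $\sum\tilde g_k|\tilde a_k|^2\le\sum g_k|z_k|^2=G$. The same holds for $\tilde b$, so $\tilde G\le G$ by Cauchy–Schwarz. Finally, $\mathcal E=F(z)$, which the first cell bounds from below. ∎

## 5 Discussion

The table places the results among earlier guarantees.

| Work | Applies to | Guarantee |
|---|---|---|
| Scetbon et al. (2021); Halmos et al. (2024) | Descent iterates | A stationarity criterion |
| Scetbon and Cuturi (2022) | Global minimum | Excess cost tends to zero |
| Schmidt et al. (2026) | Clustering of a full-rank plan | Constant factor in total cost |
| This work, quadratic cost under (S) | Every local minimum | Excess $O(r^{-\delta})$; $r^{-1+o(1)}$ for $d=2$ |

The results have three main limitations. (1) They concern densities rather than finite samples, and the domains are boxes because we remove the boundary by reflection. (2) Compactness arguments make the constants non-explicit, and we do not obtain the exponent $2/d$ for $d\ge3$. (3) They describe the objective. They do not show that a particular solver reaches a local minimum, and they do not cover LC local minima that cease to be locally optimal after diagonalization.

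## 6 Conclusion

For the quadratic cost and smooth positive densities on boxes, increasing the rank eliminates all poor local minima of low-rank OT. No constraint on the inner marginal is needed, since local optimality already forces every component to shrink.

## References

- S. Artstein-Avidan, B. Klartag, V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 2004.
- K. Astala. Area distortion of quasiconformal mappings. *Acta Math.*, 1994.
- K. Astala, T. Iwaniec, G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton, 2009.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.
- L. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.
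- A. Calderón, A. Zygmund. Local properties of solutions of elliptic partial differential equations. *Studia Math.*, 1961.
- T. Collins, F. Tong. Boundary regularity of optimal transport maps on convex domains. Preprint, 2025.
- D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.
- A. Figalli. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.
- A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.
- M. Goldman, F. Otto. A variational proof of partial regularity for optimal transportation maps. *Ann. Sci. Éc. Norm. Supér.*, 2020.
- S. Graf, H. Luschgy, G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.*, 2012.
- P. Halmos, X. Liu, J. Gold, B. Raphael. Low-rank optimal transport through factor relaxation with latent coupling. *NeurIPS*, 2024.
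- P. Jawanpuria, B. Mishra. A Riemannian approach to low-rank optimal transport. arXiv:2606.12120, 2026.
- C.-H. Lin, M. Azabou, E. Dyer. Making transport more robust and interpretable by moving data through a small number of anchor points. *ICML*, 2021.
- Q. Mérigot, F. Santambrogio, C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*, 2021.
- M. Scetbon, M. Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. *NeurIPS*, 2022.
- M. Scetbon, M. Cuturi, G. Peyré. Low-rank Sinkhorn factorization. *ICML*, 2021.
- H. Schmidt, P. Halmos, B. Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

## A Optimality conditions

Fix a local minimum. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mu,\nu$ unless indicated. We write $\mathbb B(x,R)$ for a ball, $\mathbb B_R=\mathbb B(0,R)$, and $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$.

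Translations and substitutions $(x,y)\mapsto(Lx,L^{-\mathrm T}y)$ preserve local minima and the excess cost. Using a diagonal $L$, we may assume that both boxes equal one box $\Omega$.

**Lemma A.1.** *There are numbers $\alpha_k,\beta_k$ with $\alpha_k+\beta_k=\langle a_k,b_k\rangle$ for which the following holds. Put*
$$\varphi_k(x)=\langle x,b_k\rangle-\alpha_k,\qquad\psi_k(y)=\langle a_k,y\rangle-\beta_k,\qquad\varphi=\max_k\varphi_k,\qquad\psi=\max_k\psi_k .$$
*The cells $A_k=\Omega\cap\{\varphi=\varphi_k\}$ have disjoint interiors, as do $B_k=\Omega\cap\{\psi=\psi_k\}$, and $\mu_k=\mu|_{A_k}$, $\nu_k=\nu|_{B_k}$. Moreover, for smooth divergence-free fields $\xi,\xi'$ compactly supported in the interior of $\Omega$,*
$$\sum_k\frac1{g_k}\Big\langle\int_{A_k}\xi\,dx,\int_{B_k}\xi'\,dy\Big\rangle\lesssim\int\xi^{\mathrm T}D^2\varphi\,\xi+\int\xi'^{\mathrm T}D^2\psi\,\xi' ,\tag{1}$$
*where the Hessians are measures.*

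*Proof.* The feasible set is convex, and $G$ is a smooth function of finitely many moments of the factors. So the factorization maximizes the linearization
$$\sum_k\int\langle x,b_k\rangle\,d\tilde\mu_k+\sum_k\int\langle a_k,y-b_k\rangle\,d\tilde\nu_k .$$
Over arbitrary decompositions of $\mu$ and $\nu$, the vector $(\tilde\mu_k(\Omega)-\tilde\nu_k(\Omega))_k$ fills a neighborhood of $0$ in the hyperplane of zero sum. The constraint that it vanish therefore has Lagrange multipliers $\alpha_k$. Maximizing the Lagrangian shows that $\mu_k$ is concentrated on $A_k$ and $\nu_k$ on $B_k$.

Suppose $b_j=b_k$ with $j\ne k$. Then $a_j=a_k$, since otherwise the hyperplane $\{\psi_j=\psi_k\}$ would strictly separate $b_j$ from $b_k$. Exchange small pieces of $\mu_j$ and $\mu_k$ with equal masses and different means. This preserves $G$, so it produces another local minimum. That one has $b_j=b_k$ and $a_j\ne a_k$, a contradiction. Hence the $b_k$ are distinct, and by symmetry so are the $a_k$. The cells thus have disjoint interiors.

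Let $m>0$ be a lower bound for both densities, and let $F_s$ be the volume-preserving flow of $\xi$. Replace $\mu_k$ by $\mu_k+m(1_{F_s(A_k)}-1_{A_k})\,dx$, and modify $\nu_k$ in the same way using $\xi'$. This variation is feasible and continuous in total variation. We have
$$F_s(x)=x+s\xi+\tfrac{s^2}2\operatorname{div}(\xi\otimes\xi)+O(s^3).$$
After integrating by parts, the change in $G$ is $m^2s^2$ times the left side of (1), minus $ms^2/2$ times its right side, plus $O(s^3)$. This proves (1). ∎

**Reflection.** Extend the densities and the pairs $(A_k,B_k)$ to $\mathbb R^d$ by repeated reflection in the faces of $\Omega$, applying the same reflections to both members of a pair. Write
$$\varphi_k(x)=\tfrac12|x|^2-\tfrac12|x-b_k|^2-\lambda_k,$$
give every mirror image of $k$ the same $\lambda_k$, and do likewise for $\psi_k$.

A point of $\Omega$ is at least as close to $b\in\Omega$ as to any mirror image of $b$. Hence the reflected cells are the linearity regions of the extended potentials. The identity $\alpha_k+\beta_k=\langle a_k,b_k\rangle$ persists. Also $|\nabla\varphi(x)-x|$ and $|\nabla\psi(y)-y|$ are at most $\operatorname{diam}\Omega$.

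From now on, labels range over all reflected cells, and $\mathbb E$ denotes integration against the extended measure $\pi$. On each $A_k\times B_k$, the variables $x,y$ are independent with means $a_k,b_k$, and
$$\langle x,y\rangle-\varphi(x)-\psi(y)=\langle x-a_k,y-b_k\rangle.\tag{2}$$

**Cells.** If $\ell\ge0$ is affine on $A_k$, then
$$\max_{A_k}\ell\lesssim\ell(a_k).\tag{3}$$
Indeed, $\ell$ is at least half its maximum on the half-size copy of $A_k$ about a maximizer. It follows that $a_k-A_k\subset C(A_k-a_k)$. The same holds for $B_k$. By John's theorem, there are matrices $L_k,L_k'$ with
$$L_k\mathbb B_1\subset A_k-a_k\subset CL_k\mathbb B_1,\qquad L'_k\mathbb B_1\subset B_k-b_k\subset CL'_k\mathbb B_1 .$$
Put $h_k=g_k^{2/d}$, and let $h(x)=h_k$ on the interior of $A_k$.

**Sections.** Define $U_k(t)=\{\varphi-\varphi_k\le t\}$, $V_k(t)=\{\psi-\psi_k\le t\}$, and
$$D_{jk}=(\varphi-\varphi_k)(a_j)=(\psi-\psi_j)(b_k)\ge0 .$$
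Then $D_{jk}+D_{kj}=\langle a_j-a_k,b_j-b_k\rangle$. Since $\varphi(a_j)=\beta_j$, the function $\psi$ is at most the Legendre transform of $\varphi$. Convexity of $\varphi$ along rays from $a_k$ then gives
$$t\,(U_k(t)-a_k)^\circ\subset V_k(t)-b_k ,\tag{4}$$
and symmetrically with the two sides exchanged.

## B Geometry of cells and sections

**Lemma B.1.** *Let $t>0$ and $D_{jk}\le t$. Put $U=U_k(t)$ and $V=V_j(t)$. Then $|U|\asymp|V|$. Moreover, there is a set $\mathcal T$ of labels with $\sum_{i\in\mathcal T}g_i\gtrsim|U|$ such that every $i\in\mathcal T$ satisfies*
$$D_{ik},\ \ D_{ji},\ \ \sup_{u\in U-U}|\langle u,b_i-b_k\rangle|,\ \ \sup_{v\in V-V}|\langle a_i-a_j,v\rangle|\ \lesssim\ t .$$

*Proof.* For a convex body $K$, let $K_\epsilon=\{x:x+\epsilon(K-K)\subset K\}$. John's theorem gives $|K\setminus K_\epsilon|\lesssim\epsilon|K|$.

Suppose $x\in A_i\cap U_\epsilon$. Since $0\le\varphi-\varphi_k\le t$ on $U$, we have $|\langle u,b_i-b_k\rangle|\le t/\epsilon$ on $U-U$. Since $a_j\in U$,
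$$D_{ji}=D_{jk}-(\varphi-\varphi_k)(x)-\langle a_j-x,b_i-b_k\rangle\le t+t/\epsilon .$$
Fix a small constant $\epsilon$. These labels have total mass $\gtrsim|U|$. By (3), their cells $B_i$ lie in $V'=V_j(Ct)$, and $|V'|\lesssim|V|$ by convexity. Thus $|U|\lesssim|V|$, and the reverse bound is symmetric.

Now discard the labels whose $B_i$ misses $V'_{\epsilon'}$. This loses mass $\lesssim\epsilon'|U|$, which is at most half of the total for a small constant $\epsilon'$. The symmetric argument gives the other two bounds for the remaining labels. ∎

**Proposition B.2 (Round cells).** *All singular values of $L_k^{\mathrm T}L'_k$ are $\asymp h_k$. For $j\ne k$,*
$$D_{jk}\gtrsim\max(h_j,h_k),\qquad|L_k^{\mathrm T}(b_j-b_k)|\gtrsim h_k .\tag{5}$$

*Proof.* Assume $A_k\subset\Omega$. Use the coordinates $L_k^{-1}(x-a_k)$ and $L_k'^{-1}(y-b_k)$, rotated so that the pairing is $\langle x,\Lambda y\rangle$ with $\Lambda=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$. As $\prod\sigma_i\asymp g_k^2$, we must show $\sigma_1\lesssim\sigma_d$.

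For $j\ne k$, both $\varphi_k-\varphi_j$ and $\psi_k-\psi_j$ are nonnegative on $\mathbb B_1$. Hence
$$|a_j|,|b_j|\ge1,\qquad D_{jk}\ge|\Lambda a_j|,\qquad D_{kj}\ge|\Lambda b_j| .\tag{6}$$
So (5) will follow from the first assertion.

*Finding a neighbor.* Take $t=K\sigma_d$ for a large constant $K$. If $U_k(t)\subset\mathbb B_{\sqrt K}$, then (4) gives $\sqrt Ke_d\in V_k(t)$. So one of these sections contains the unit ball and a point of norm at least $\sqrt K$. Lemma B.1, with $j=k$, provides labels $i$ of total mass $\gtrsim\sqrt Kg_k$ with $D_{ik}+D_{ki}\lesssim t$.

Since $\sigma_1\lesssim1$, we may assume $t$ is below a small constant. Then at most $3^d$ of these labels are mirror images of $k$. Indeed, an image in a box not touching $\Omega$ has $\langle a_i-a_k,b_i-b_k\rangle\gtrsim1$ in the original coordinates.

For large $K$, some label is therefore not an image of $k$. Reflect it back into $\Omega$, which increases neither $D_{ik}$ nor $D_{ki}$. We obtain $j\ne k$ in $\Omega$ with $D_{jk},D_{kj}\lesssim\sigma_d$.

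By (6), $|a_j|,|b_j|\lesssim1$. The function $\varphi_j-\varphi_k$ is nonpositive on $A_k$, is at least $\sigma_d$ at $a_j$, and has slope $\lesssim\sigma_d$. Thus $\operatorname{dist}(a_j,A_k)\gtrsim1$. Similarly, $\operatorname{dist}(b_j,B_k)\gtrsim1$.

*Testing stability.* Put $v=a_j/|a_j|$ and write $x=x^\perp+sv$. Let $s_+(x^\perp)$ be the largest $s$ with $x\in A_k$. It is concave and $O(1)$-Lipschitz on $|x^\perp|\le\frac12$. For a small constant $c_1$, let
$$\chi(x)=\big(c_1-|x^\perp|-|s-s_+(x^\perp)|\big)_+ .$$
Then $\partial_v\chi\ge0$ on $A_k$, $\partial_v\chi\le0$ elsewhere, and $\int_{A_k}\partial_v\chi\gtrsim1$.

A neighborhood of $\operatorname{supp}\chi$ of constant width lies in $\operatorname{conv}(\mathbb B_1\cup\{a_j\})\subset\Omega$, where $0\le\varphi-\varphi_k\lesssim\sigma_d$. So $D^2\varphi$ has mass $\lesssim\sigma_d$ near this support. Construct $v',\chi'$ from $b_j,B_k$ in the same way, and set
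$$\xi=e_1\partial_v\chi-v\,\partial_1\chi,\qquad\xi'=e_1\partial_{v'}\chi'-v'\partial_1\chi' .$$
These fields are bounded and divergence-free. Apply (1) to their mollifications and pass to the limit. Both coordinate changes have Jacobian $\asymp g_k$, so
$$\sum_i\frac{g_k}{g_i}\Big\langle\int_{A_i}\xi,\ \Lambda\int_{B_i}\xi'\Big\rangle\lesssim\sigma_d .$$
By (6), $|\Lambda v|,|\Lambda v'|\lesssim\sigma_d$. By Cauchy–Schwarz, the left side therefore equals
$$\sigma_1\sum_i\frac{g_k}{g_i}\int_{A_i}\partial_v\chi\int_{B_i}\partial_{v'}\chi'+O(\sigma_d).$$
Every summand is nonnegative, and the one with $i=k$ is $\gtrsim1$. Hence $\sigma_1\lesssim\sigma_d$. ∎

**Proposition B.3.** *If $t\ge\max(D_{jk},h_k)$, then $|\langle x-x',y-y'\rangle|\lesssim t$ for all $x,x'\in U_k(t)$ and $y,y'\in V_j(t)$.*

*Proof.* Use $U,V,\mathcal T$ from Lemma B.1, with origins at $a_j$ and $b_k$. Choose separate linear coordinates making $U-U$ and $V-V$ comparable to $\mathbb B_1$, with pairing $t\langle x,\Lambda y\rangle$ for $\Lambda=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$. Divide all masses by $|U|$.

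For $i\in\mathcal T$, both cells lie in $\mathbb B_C$ by (3), and $|\Lambda a_i|,|\Lambda b_i|\lesssim1$. Also $h_i\lesssim t$, by (5) or by the hypothesis if $i=k$.

Fix a small constant $\epsilon$ and suppose $\sigma_1\ge\epsilon^{-2}$. Let $P$ project onto the $m$ coordinates with $\sigma_l\ge\sqrt{\sigma_1}$. Then $|Pa_i|,|Pb_i|\lesssim\epsilon$.

Suppose the projection under $P$ of the inscribed ellipsoid of $A_i$ has a semiaxis shorter than $\epsilon$. Then a fraction $\gtrsim\epsilon^{m-1}$ of that ellipsoid, and hence of $A_i$, lies in $\mathbb B_C\cap\{|Px|\le C\epsilon\}$. This set has volume $\lesssim\epsilon^m$. So such labels have total mass $\lesssim\epsilon$, and the same holds for the $B_i$.

Some $i\in\mathcal T$ avoids both exceptional sets. It has $u\in A_i-a_i$ and $u'\in B_i-b_i$ with $Pu=Pu'=\epsilon e_1$. By Proposition B.2,
$$\epsilon^2\sigma_1-C\sqrt{\sigma_1}\le\langle u,\Lambda u'\rangle\lesssim h_i/t\lesssim1 .$$
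Thus $\sigma_1\lesssim1$. ∎

For $h_k\le t\le1$, a *frame at $(k,t)$* is a change of variables
$$x=a_k+L\hat x,\quad y=b_k+tL^{-\mathrm T}\hat y,\quad\hat\varphi=\frac{\varphi-\varphi_k}t,\quad\hat\psi=\frac{\psi-\psi_k}t,\quad\hat h=\frac ht,$$
with $(\det L)^2=t^df_\nu(b_k)/f_\mu(a_k)$. We divide both measures by the same constant, of order $t^{d/2}$, so that both densities equal $1$ at the origin. Identity (2) and Proposition B.2 hold in every frame.

**Corollary B.4.** *There is $\vartheta>0$ such that each $(k,t)$ has a frame, called standard, with $\|L\|,\|tL^{-\mathrm T}\|\lesssim t^\vartheta$ and*
$$c|\cdot|^{1+c}-C\le\hat\varphi,\hat\psi\le C(1+|\cdot|)^C.\tag{7}$$
*In this frame, suppose $A_j$ or $B_j$ meets $\mathbb B_\rho$. Then both lie in $\mathbb B_{C(\rho)}$ and have diameter at most $C(\rho)\hat h_j^\vartheta$, and $h_j,D_{jk},D_{kj}\le C(\rho)t$. Finally,*
$$\langle x,y\rangle-\varphi(x)-\psi(y)\lesssim h_k\quad(x\in A_k,\ y\in\mathbb R^d),\qquad\mathcal E(\pi)\lesssim\int_\Omega h\,d\mu .\tag{8}$$

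*Proof.* Apply Proposition B.3 to $a_j-a_k$ and $b_j-b_k$. With (5), this gives $D_{kj}\lesssim D_{jk}$.

Center at $k$, so that $a_k=b_k=0$ and $\varphi_k=\psi_k=0$. On $A_j$, (3) gives
$$\langle x,\nabla\varphi(x)\rangle=\varphi(x)+D_{kj}\ge(1+c)\varphi(x).$$
So $U_k(\lambda t)\subset\lambda^{1-\vartheta}U_k(t)$ for $\lambda\ge1$, and likewise for $V_k$. By (4) and Proposition B.3, for $t\ge h_k$,
$$U_k(\lambda t)\supset\lambda tV_k(\lambda t)^\circ\supset\lambda^\vartheta tV_k(t)^\circ\supset c\lambda^\vartheta\big(U_k(t)-U_k(t)\big).\tag{9}$$
In particular, $U_k(t)$ is comparable to a centered ellipsoid, and $V_k(t)$ to $t$ times its polar. Their volumes are comparable, so both are $\asymp t^{d/2}$. This defines the frame and proves (7). The bounds on $L$ follow from (9), since sections of height $1$ have bounded diameter.

By (7), the potentials and their Legendre transforms have locally bounded subgradients. This bounds $A_j$, $B_j$, $U_j(t)$, $V_j(t)$, $D_{jk}$, $D_{kj}$ and $h_j$. If $h_j\le t$, apply (9) at $j$, between heights $h_j$ and $t$, to obtain the diameter bound. Otherwise that bound is immediate.

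The first part of (8) follows from (7) at $(k,h_k)$. Integrate it against the Monge plan and use $G=\int_\Omega\varphi\,d\mu+\int_\Omega\psi\,d\nu$ to get the second. ∎

## C A monotonicity formula

Let $H_k(t)$ be the largest $h_j$ among cells $A_j$ meeting $U_k(t)$.

**Proposition C.1.** *For every $k$,*
$$\int_{h_k}^1\Big(\frac{H_k(t)}t\Big)^{2+d/2}\frac{dt}t\lesssim1 .$$

*Proof.* Center at $k$. Put $Z=\int e^{-\varphi/t}d\mu$, $Z'=\int e^{-\psi/t}d\nu$ and $\Theta(t)=t^{-d}ZZ'$. By (7), $\Theta\asymp1$ on $[h_k,1]$. Consider the probability measures
$$p=e^{-\varphi(x)/t}\pi/Z,\qquad q=e^{-\psi(y)/t}\pi/Z' .$$
On $A_j$ we have $\langle x,\nabla\varphi\rangle=\varphi+\alpha_j$, and $\alpha_j$ is the mean of $\psi$ over $B_j$. Integrating $\operatorname{div}(xf_\mu e^{-\varphi/t})$ therefore gives
$$t^{-1}\int\big(\varphi(x)+\psi(y)\big)\,dp=d+\int\langle x,\nabla\log f_\mu\rangle\,dp=d+O(t^\vartheta).$$
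The same holds for $q$. Consequently,
$$-t\frac d{dt}\log\Theta=d-\frac1t\int\varphi\,dp-\frac1t\int\psi\,dq=\frac12J(t)+O(t^\vartheta),\tag{10}$$
where
$$J(t)=t^{-1}\int(\psi-\varphi)\,d(p-q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p).$$
Hence $\int_{h_k}^1J\,dt/t\lesssim1$.

Now work in a standard frame, and let $A_j$ meet $U_k(t)$ with $j\ne k$. On $A_j\times B_j$, the densities of $p$ and $q$ with respect to $\pi$ are independent random variables. Moreover, $\hat\varphi$ is bounded there and has variance $\gtrsim\hat h_j^2$ by (5). Since relative entropy dominates the squared Hellinger distance,
$$J(t)\gtrsim\hat h_j^{d/2}\operatorname{Var}_{A_j}(e^{-\hat\varphi/2})\gtrsim\hat h_j^{2+d/2}.$$
The label $j=k$ contributes a bounded amount to the integral directly. ∎

Call $(k,t)$ *$\eta$-flat* if it has a frame with $\|L\|,\|tL^{-\mathrm T}\|\le\eta$ in which
$$|\hat x-\hat y|\le\eta\quad\text{on }\operatorname{supp}\pi\cap\{\min(|\hat x|,|\hat y|)\le5\}.$$
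In such a frame, $|\nabla\hat\varphi(x)-x|\le\eta$ and $\hat h\lesssim\eta^2$ on $\mathbb B_4$. The logarithms of the densities are $O(\eta)$-Lipschitz.

**Lemma C.2.** *For each $\eta>0$ there is $M$ such that $(k,t)$ is $\eta$-flat whenever $t\le1/M$ and $H_k(Mt)\le t/M$. Any geometric progression in $[h_k,1]$ with ratio at most $\frac12$ has at most $C(\eta)$ terms that are not $\eta$-flat.*

*Proof.* Take a sequence of counterexamples with $M\to\infty$, in standard frames. By Corollary B.4, along a subsequence $\hat\varphi$ converges locally uniformly to a convex function $\varphi_\infty$. Locally uniformly, both densities tend to $1$ and the cell diameters tend to $0$.

On the support of the plan, either coordinate is bounded when the other is. So the plans converge to a measure on the graph of $\partial\varphi_\infty$ whose marginals are both Lebesgue measure. Almost every $y$ is a subgradient at just one point. Thus $\det D^2\varphi_\infty=1$ on $\mathbb R^d$ in the Alexandrov sense.

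Every entire convex Alexandrov solution of this equation is quadratic. This is the Jörgens–Calabi–Pogorelov theorem; see Figalli (2017, Chapter 4). Since $\varphi_\infty\ge0=\varphi_\infty(0)$, a change of frame with determinant one makes $\varphi_\infty=\frac12|x|^2$. Subgradients then converge locally uniformly to the identity. This gives flatness, a contradiction.

For the last claim, consider a non-flat term $t\le1/(2M)$. Since $H_k$ is nondecreasing, the interval $[Mt,2Mt]$ contributes at least $c(M)$ to the integral in Proposition C.1. These intervals do not overlap. ∎

## D Growth at flat scales

Work in an $\eta$-flat frame and drop the hats. Throughout, $\eta\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$, and $3\le R\le4$.

An *$\epsilon$-reference on $\mathbb B_R$* is a function $\Psi$ on $\mathbb R^d$ whose gradient $S$ satisfies
$$\|S-\mathrm{id}\|_{C^{1,1/2}(\mathbb R^d)}\le\epsilon,\qquad f_\nu(S)\det DS=f_\mu\ \text{ on }\mathbb B_R .\tag{11}$$
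For a pair $(x,y)$, put $z=S^{-1}y$ and $w=x-z$. Under $\pi$, both $x$ and $z$ have distribution $\mu$ on $\mathbb B_R$. Define
$$u=\Psi-\varphi,\qquad X=\mathbb E\big[|w|^2;\ x\in\mathbb B_R\text{ or }z\in\mathbb B_R\big],\qquad Y=\int_{\mathbb B_R}u^2\,dx+X^{1+1/(d+2)} .$$
Since $\nabla u(x)$ is the conditional mean of $Sx-y$, we have $\int_{\mathbb B_R}|\nabla u|^2\lesssim X$.

### D.1 Reference potentials

**Lemma D.1.**

*(a) There is an $O(\eta)$-reference on $\mathbb B_4$.*

*(b) Let $\Psi$ be a reference on $\mathbb B_R$, and let $\|v_0\|_{C^3(\mathbb B_R)}\le\kappa$ with $\kappa$ small. There is a function $v$ on $\mathbb R^d$, equal to $v_0$ on $\partial\mathbb B_R$, such that $\Psi+v$ solves the equation in (11), $\|v\|_{C^1}\lesssim\kappa$ and $\|v\|_{C^{2,1/2}}\lesssim\kappa^{1/2}$.*

*(c) Every $\epsilon$-reference satisfies $|D^2S(x)|\lesssim\epsilon/(R-|x|)$ almost everywhere in $\mathbb B_R$.*

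*Proof.* For (b), map $v$ to the solution $\tilde v$, with boundary values $v_0$, of
$$\Delta\tilde v=\big[\Delta v-\log\det(DS+D^2v)+\log\det DS\big]-\big[\log f_\nu(S+\nabla v)-\log f_\nu(S)\big].$$
Consider the set where $\|v\|_{W^{2,2d}}\le C\kappa$ and $\|v\|_{C^{2,1/2}}\le\kappa^{1/2}$. The first bracket has $C^{1/2}$ norm $\lesssim(\epsilon_0+\kappa^{1/2})\kappa^{1/2}$. The second has supremum $\lesssim\eta\kappa$ and Lipschitz constant $\lesssim\eta$, hence $C^{1/2}$ norm $\lesssim\eta\kappa^{1/2}$.

Both brackets vanish at $v=0$ and are pointwise Lipschitz in $(\nabla v,D^2v)$ with a small constant. By the Schauder and $W^{2,p}$ estimates for $\Delta$, the map preserves the set and contracts it in $W^{2,2d}$. Extend its fixed point to $\mathbb R^d$ with comparable norms.

For (a), take $S=\mathrm{id}$ and $v_0=0$, replace the last term $\log f_\nu(S)$ by $\log f_\mu$, and use the set $\|v\|_{C^{2,1/2}}\le C\eta$.

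For (c), we must handle the kinks created by reflection. The logarithm of $\det DS$ is Lipschitz. By difference quotients, each component $S_l$ lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$, and
$$(DS)^{-1}:D^2S_l=\sum_{i=1}^{2d}F_i\operatorname{sign}\rho_i .$$
Here $\|F_i\|_{C^{1/2}}\lesssim\eta$. The function $\rho_i$ is the signed distance of $x$ or $Sx$ to a mirror hyperplane, so $|\nabla\rho_i|\asymp1$ and $\|\nabla\rho_i\|_{C^{1/2}}\lesssim1$.

Fix $x_0$, put $\varrho=R-|x_0|$, and let $\ell_i$ be the affine approximation of $\rho_i$ at $x_0$. Choose $c_i=O(\eta)$ so that $P=\sum c_i\ell_i|\ell_i|$ satisfies
$$DS(x_0)^{-1}:D^2P=\sum_iF_i(x_0)\operatorname{sign}\ell_i .$$
The signs of $\rho_i$ and $\ell_i$ differ on a fraction $\lesssim s^{1/2}$ of $\mathbb B(x_0,s)$. So the $L^d$ average of $(DS)^{-1}:D^2(S_l-P)$ over this ball is $\lesssim\eta s^{1/(2d)}$.

We use the pointwise Schauder estimate (Calderón and Zygmund, 1961; see also Caffarelli and Cabré, 1995, Chapter 8). Let $v$ solve a uniformly elliptic equation $\mathsf a:D^2v=F$ on $\mathbb B(x_0,\varrho)$, with $\mathsf a$ bounded in $C^{1/2}$. If the $L^d$ averages of $F$ at $x_0$ are at most $Ks^{1/(2d)}$, then $v$ has a second-order expansion at $x_0$ with Hessian $\lesssim K+\varrho^{-2}\sup|v|$.

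Apply this to $S_l-P$ minus its affine approximation, which has supremum $\lesssim\epsilon\varrho$. Since $|D^2P|\lesssim\eta$, part (c) follows. ∎

### D.2 The stress identity

**Lemma D.2.** *Let $\Psi$ be an $\epsilon$-reference on $\mathbb B_R$. Suppose $X\le c\tau^{d+2}$ and $\bar R:=R-2\tau\ge3$. The following estimates hold for test functions on $\mathbb R^d$ vanishing outside $\mathbb B_{\bar R}$. The constant $C'$ depends only on their indicated norms and on $K$.*

*(a) Let $F$ be a $C^3$ vector field. Let $W\ge0$ satisfy $|DF|+|F|/(\bar R-|x|)\le W$ and $|D^2F|^2\le KW$ in $\mathbb B_{\bar R}$. Then*
$$\Big|\mathbb E\big[w^{\mathrm T}DF(z)w+\tfrac12\operatorname{div}F(z)|w|^2\big]\Big|\le C\epsilon\,\mathbb E[W(z)|w|^2]+C'Y/\epsilon .$$

*(b) If $\omega\ge0$ is $C^2$, then $\mathbb E[\omega(z)|w|^2]\le C\int\omega h\,d\mu+C'Y$.*

*(c) If $n$ is a $C^1$ vector field, then*
$$c\int|n|^2h\,d\mu\le\mathbb E\big[\langle n(z),w\rangle^2+\epsilon|n(z)|^2|w|^2\big]+C'Y .$$

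*Proof.* We first bound the displacements. Let $x\in A_k\cap\mathbb B_{R-\tau}$ and $p=Sx-b_k$. Convexity of $\varphi$ gives
$$\langle\nabla u(x')-p,x'-x\rangle\le2|x'-x|^2 .$$
With $s=\min(|p|,\tau)/10$, it follows that $|\nabla u|\gtrsim|p|$ on $\mathbb B(x-sp/|p|,s/4)$. Hence $|p|\lesssim X^{1/(d+2)}$.

The same argument for $\Psi^*-\psi$, where $\Psi^*$ is the Legendre transform, bounds $|z-a_k|$ on $S^{-1}B_k\cap\mathbb B_{R-\tau}$. The cells are connected and contain their barycenters. Therefore, whenever $A_k\cup S^{-1}B_k$ meets $\mathbb B_{\bar R}$,
$$\operatorname{diam}(A_k\cup S^{-1}B_k)\le CX^{1/(d+2)}\le\tau/2 .\tag{12}$$
Over these cells, the integrals of $|w|^3$, $u(x)^2$ and $|u(x)||w|^2$ are all $\lesssim Y$.

Put $u_*(z)=(\Psi^*-\psi)(Sz)$ and
$$\mathcal D=\Psi(x)-\Psi(z)-\langle Sz,w\rangle=\big(\tfrac12+O(\epsilon)\big)|w|^2 .$$
By (2), $u(x)+u_*(z)=\mathcal D+\langle x-a_k,y-b_k\rangle$ on $A_k\times B_k$. Independence then gives, for every bounded compactly supported $q$,
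$$\mathbb E\big[(u(x)+u_*(z))q(z)\big]=\mathbb E[\mathcal Dq(z)].\tag{13}$$

(a) Set $\xi=F/f_\mu$ and $q=\operatorname{div}F/f_\mu$. Integrate $\operatorname{div}(uF)$ and $\operatorname{div}(u_*F)$, using independence again:
$$\mathbb E\big[u(x)q(x)+\langle\xi(x),Sx-Sz\rangle\big]=0,\qquad\mathbb E\big[u_*(z)q(z)-\langle\xi(z),DS(z)w\rangle\big]=0 .$$
Adding these and applying (13) gives the exact identity
$$\mathbb E\big[\mathcal Dq(z)+\langle\xi(x)-\xi(z),Sx-Sz\rangle+\langle\xi(z),Sx-Sz-DS(z)w\rangle\big]=\mathbb E\big[u(x)(q(z)-q(x))\big].$$
The first two terms on the left equal the integrand in (a), up to $O(\epsilon W(z)|w|^2)+O(C'|w|^3)$. The third is $O(\epsilon W(z)|w|^2)$ by Lemma D.1(c) and (12). On the right,
$$|q(z)-q(x)|\le C'\big(W(z)^{1/2}|w|+|w|^2\big).$$
Young's inequality completes the proof.

(b) By (13),
$$\mathbb E[\mathcal D\omega(z)]=\int(u+u_*)\,\omega\,d\mu+\mathbb E\big[u(x)(\omega(z)-\omega(x))\big].$$
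By (8), $(u+u_*)(x)=\langle x,Sx\rangle-\varphi(x)-\psi(Sx)\lesssim h(x)$. Since $|\nabla\omega|^2\le2\|D^2\omega\|_\infty\omega$, the last term is at most $\frac14\mathbb E[\omega(z)|w|^2]+C'Y$. Absorb its first part on the left.

(c) Let $\mathbb E_k$ denote the mean over $A_k\times B_k$, and let $e$ be a unit vector. Proposition B.2 gives $|L_k^{\mathrm T}e|\,|L_k'^{\mathrm T}e|\gtrsim h_k$. So the variances of $\langle e,x\rangle$ and $\langle e,y\rangle$ have sum $\gtrsim h_k$. The variables $x,z$ are independent, and $S-\mathrm{id}$ is $\epsilon$-Lipschitz. Hence
$$ch_k\le\mathbb E_k\big[\langle e,w\rangle^2+\epsilon|w|^2\big].$$
In particular, $h_k\lesssim\mathbb E_k|w|^2$. Apply the inequality in the direction $n(a_k)$, multiply by $g_k|n(a_k)|^2$, and sum. By (12), replacing $n(a_k)$ with $n(x)$ or $n(z)$ costs at most $C'Y$. ∎

The exponent in the next lemma is strictly smaller than the scale-invariant value $d+2$. This gain drives the argument.

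**Lemma D.3.** *There is $\delta_0>0$ such that, under the hypotheses of Lemma D.2, for every $\theta\in(0,1)$,*
$$\mathbb E\big[(\bar R-|z|)_+^4|w|^2\big]+\int_{\mathbb B_2}h\,d\mu\le C\theta^{-(d+2-\delta_0)}\int_{\mathbb B_\theta}h\,d\mu+C_\theta Y .$$

*Proof.* We use Lemma D.2 with $\epsilon=\epsilon_0$. Let $p=d+2-\delta_0$ and $\theta'=\theta/K$, with $K$ a large constant. Define
$$\omega=(\theta'^2+|x|^2)^{-p/2}(\bar R^2-|x|^2)_+^4,\qquad s=\frac{\theta'^2}{\theta'^2+|x|^2},\qquad b=\frac{|x|^2}{\bar R^2-|x|^2},$$
and $n=\omega^{1/2}(\theta'^2+|x|^2)^{-1/2}x$, so that $|n|^2=\omega(1-s)$.

Take $F=-\omega x$. It satisfies the hypotheses of (a) with $W=C\omega(1+b)$. Since $-\langle x,\nabla\omega\rangle=\omega\,(p(1-s)+8b)$,
$$w^{\mathrm T}DFw+\tfrac12\operatorname{div}F\,|w|^2\ge p\langle n,w\rangle^2+\omega\Big(4b-\frac{\delta_0}2-\frac{ps}2\Big)|w|^2 .$$
Write $I(v)=\mathbb E[v(z)|w|^2]$. Part (a) gives
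$$\mathbb E\langle n(z),w\rangle^2+I(\omega b)\lesssim(\delta_0+\epsilon_0)\,I(\omega+\omega b)+I(\omega s)+C_\theta Y .$$
Bound the first term below using (c), and apply (b) to $\omega$ and $\omega s$. For small enough constants $\delta_0,\epsilon_0$, absorption yields
$$I(\omega)+\int\omega h\,d\mu\lesssim\int\omega s\,h\,d\mu+C_\theta Y .$$
The implicit constant is independent of $K$ and $\theta$. Outside $\mathbb B_\theta$ we have $s\le K^{-2}$, so that part of the right side is absorbed too. Inside $\mathbb B_\theta$ we have $\omega\lesssim\theta'^{-p}$. Finally, $\omega\gtrsim(\bar R-|x|)_+^4$. ∎

### D.3 Removing the error

The mass $\int_{\mathbb B_\theta}h\,d\mu$ could a priori be far smaller than $Y$. We therefore improve the reference until $Y$ is negligible.

**Lemma D.4.** *There is $\gamma=\gamma(d)>0$ with the following property. Let $\Psi$ be an $\epsilon$-reference on $\mathbb B_R$ with $\epsilon\le\epsilon_0/2$, $X\le c\tau^{1/\gamma}$ and $R-\tau\ge3$. Then there is an $(\epsilon+CX^{1/5})$-reference on $\mathbb B_{R-\tau}$ for which*
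$$\tilde X\lesssim X^{9/10},\qquad\tilde Y\lesssim X^{1+\gamma}.$$

*Proof.* Choose $\gamma$ so that $(d+6)\gamma\le\frac1{10}$ and
$$\big(1-(d+6)\gamma\big)\Big(1+\min\big(\tfrac16,\tfrac1{d+2}\big)\Big)\ge1+\gamma .$$
Put $\mathbb B=\mathbb B_{R-\tau}$ and $\lambda=X^\gamma$. Add a constant to $\Psi$ so that $u$ has mean zero on $\mathbb B_R$. Let $u^\lambda$ be its mollification at scale $\lambda$. By Poincaré's inequality,
$$\|u^\lambda\|_{C^3(\mathbb B)}\le\kappa:=C\lambda^{-(d+6)/2}X^{1/2}.$$
Also $\|u-u^\lambda\|_{L^2(\mathbb B)}\lesssim\lambda X^{1/2}$. The multiplicative trace inequality then gives $\|u-u^\lambda\|_{L^2(\partial\mathbb B)}^2\lesssim\lambda X$.

Apply Lemma D.1(b) on $\mathbb B$ with $v_0=-u^\lambda$, and set $\tilde\Psi=\Psi+v$. Then $|\tilde z-z|\lesssim\kappa$, which is less than $\tau$, so $\tilde X\lesssim\kappa^2$.

Write $\tilde u=(u-u^\lambda)+s$. The function $s=u^\lambda+v$ vanishes on $\partial\mathbb B$ and satisfies $\|s\|_\infty\lesssim\kappa$. Let
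$$\mathsf A=f_\mu(D\tilde S)^{-1}=f_\nu(\tilde S)\operatorname{cof}D\tilde S .$$
The cofactor matrix is divergence-free. So $\operatorname{div}(\mathsf A\nabla\cdot)$, written in non-divergence form, has coefficients uniformly close to those of $\Delta$. Solve $\operatorname{div}(\mathsf A\nabla\zeta)=s$ in $\mathbb B$ with zero boundary values. The $W^{2,p}$ estimates for $p=2$ and $p=2d$ give
$$\|\zeta\|_{W^{2,2}(\mathbb B)}\lesssim\|s\|_2,\qquad\|\zeta\|_{C^{1,1/2}(\mathbb B)}\lesssim\kappa .$$

Extend $\zeta$ by zero, so that $\mathbb E[\zeta(x)-\zeta(\tilde z)]=0$. We have
$$\int_{\mathbb B}\langle\mathsf A\nabla\zeta,\nabla\tilde u\rangle\,dx=\mathbb E\big\langle\nabla\zeta(x),D\tilde S(x)^{-1}(\tilde Sx-\tilde S\tilde z)\big\rangle .$$
The last integrand differs from $\zeta(x)-\zeta(\tilde z)$ by $O(\kappa|\tilde w|^{3/2})$ if both points lie in $\mathbb B$. It differs by $O(\kappa|\tilde w|)$ if exactly one does.

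In the second case, $x$ is within $|\tilde w|$ of $\partial\mathbb B$. Splitting at $|\tilde w|=\kappa^{2/3}$ shows that the integral of $|\tilde w|$ over these pairs is $\lesssim\kappa^{4/3}$. So the displayed integral is $O(\kappa^{7/3})$. Green's formula gives
$$\|s\|_2^2=\int_{\partial\mathbb B}(u-u^\lambda)\langle\mathsf A\nabla\zeta,x/|x|\rangle-\int_{\mathbb B}s\,(u-u^\lambda)+O(\kappa^{7/3})\lesssim(\lambda X)^{1/2}\|s\|_2+\kappa^{7/3}.$$
Hence $\tilde Y\lesssim\lambda X+\kappa^{7/3}+\kappa^{2+2/(d+2)}\lesssim X^{1+\gamma}$. ∎

**Proposition D.5.** *For all $\theta\in(0,1)$ and $\epsilon\in(0,\epsilon_0/2]$ there is $\eta>0$ such that, in every $\eta$-flat frame,*
$$\int_{\mathbb B_2}h\,d\mu\le C\theta^{-(d+2-\delta_0)}\int_{\mathbb B_\theta}h\,d\mu ,\tag{14}$$
*with $C$ independent of $\theta$ and $\epsilon$. Moreover, some $\epsilon$-reference satisfies the hypotheses of Lemma D.2 with $\bar R\ge3.2$ and $Y\le\epsilon^2\int_{\mathbb B_\theta}h\,d\mu$.*

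*Proof.* Put $m=\int_{\mathbb B_\theta}h\,d\mu>0$. Let $\tau_n=2^{-n}/10$, $R_0=4$ and $R_{n+1}=R_n-4\tau_n$. Start with the reference of Lemma D.1(a), for which flatness gives $X_0\lesssim\eta^2$.

At stage $n$, apply Lemma D.4 on $\mathbb B_{R_n}$. It gives a reference on $\mathbb B_{R_n-\tau_n}$ with error $Y_n\lesssim X_n^{1+\gamma}$. Stop if
$$Y_n\le\min(\epsilon^2,C_\theta^{-1})\,m .$$
Otherwise, restrict this reference to $\mathbb B_{R_{n+1}}$. Lemma D.3 with $\bar R=R_n-3\tau_n$, together with (12), gives
$$X_{n+1}\le C(\theta)\,\tau_n^{-4}(m+Y_n)\le C(\theta,\epsilon)\,16^nX_n^{1+\gamma}.$$

For small $\eta$, induction gives $X_n\le\eta^{(1+\gamma/2)^n}$ as long as the process continues. This ensures the smallness hypotheses of Lemmas D.2 and D.4 at every stage. It also makes $\sum X_n^{1/5}$ small enough that every reference is an $\epsilon$-reference.

Since $m>0$, the process must stop. Lemma D.3 applied to the final reference gives (14). ∎

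## E Proofs of the main results

Define the mean relative size of the cells in a section by
$$e_k(t)=\frac1{t\,\mu(U_k(t))}\int_{U_k(t)}h\,d\mu .$$
By Corollary B.4, $e_k(t)\lesssim1$ for $h_k\le t\le1$.

In an $\eta$-flat frame with $\eta\ll\theta^2$, we have $\mathbb B_1\subset U_k(t)\subset\mathbb B_2$ and $\mathbb B_\theta\subset U_k(\theta^2t)\subset\mathbb B_{2\theta}$. So (14) gives $e_k(t)\lesssim\theta^{\delta_0}e_k(\theta^2t)$. Fix $\theta\le\frac12$, and then $\eta_*$, such that
$$e_k(t)\le\tfrac12e_k(\theta^2t)\quad\text{whenever }(k,t)\text{ is }\eta_*\text{-flat}.\tag{15}$$

**Lemma E.1 (Unique continuation).** *For each $\epsilon>0$ there is $M$ such that $H_k(t)\le\epsilon t$ whenever $Mh_k\le t\le1$.*

*Proof.* Suppose not. Take a sequence of local minima and pairs $(k_n,t_n)$ with $h_{k_n}/t_n\to0$ and $H_{k_n}(t_n)>\epsilon t_n$. In standard frames, define
$$F_n(x)=\inf_{x'}\big(|x-x'|+\hat h_n(x')\big).$$
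These functions are $1$-Lipschitz, and $F_n(0)\to0$. Pass to a subsequence converging locally uniformly to $F$. The set $\{F=0\}$ is closed and nonempty. We show that it is open.

Let $F(x)=0$. There are labels $j_n$ with $h_{j_n}/t_n\to0$ whose cells approach $x$. By Corollary B.4, $a_{j_n}\to x$.

Pass to a further subsequence so that, for each $m$, the $\eta_*$-flatness of $(j_n,\theta^{2m}t_n)$ is eventually independent of $n$. By Lemma C.2, only finitely many $m$ are eventually non-flat. Choose $m_0$ larger than all of them. Iterating (15) any fixed number of times shows that
$$e_{j_n}(\theta^{2m_0}t_n)\to0 .$$
By (7), the corresponding sections are bounded and contain a fixed ball about $x$. So the integral of $\hat h_n$ over that ball tends to zero, and $F$ vanishes there.

Thus $F\equiv0$. However, for every $n$, some cell with $\hat h>\epsilon$ lies in a fixed bounded set. It has volume $\gtrsim\epsilon^{d/2}$, so it contains a ball of fixed radius. At the center of that ball, $F_n$ is bounded below, a contradiction. ∎

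Combining Lemmas E.1 and C.2, for every $\eta>0$ there are $M$ and $t_0>0$ such that
$$(k,t)\text{ is }\eta\text{-flat whenever }Mh_k\le t\le t_0 .\tag{16}$$
We also note that, for $t\le1$, the section $U_k(t)$ contains the Euclidean $ct$-neighborhood of $A_k$. This follows from $|\nabla\varphi(x)-x|\le\operatorname{diam}\Omega$.

**Proof of Theorem 3.1.** Use (16) with $\eta_*$, and iterate (15) from $t_0$ down to $Mh_k$. This gives $e_k(t_0)\lesssim h_k^{\delta_1}$ for some $\delta_1>0$, whenever $h_k\le t_0$.

If $h_k\le ct_0$, then by Corollary B.4 each cell $A_j$ meeting $U_k(ct_0)$ lies in $U_k(t_0)$. Therefore
$$h_j^{1+d/2}=\int_{A_j}h\,d\mu\lesssim e_k(t_0)\lesssim h_k^{\delta_1}.$$
So there are constants $\rho_0,\delta_2>0$ such that $h_j\lesssim h_k^{\delta_2}$ whenever $\operatorname{dist}(A_j,A_k)\le\rho_0$. This inequality is trivial if $h_k>ct_0$.

Follow a segment from the smallest cell to the largest, in boundedly many steps of length at most $\rho_0$. We obtain
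$$h_{\max}\lesssim h_{\min}^{\delta_3}\tag{17}$$
for some $\delta_3>0$. Now $h_{\min}\le r^{-2/d}$, and $\mathcal E\lesssim h_{\max}$ by (8). Both claims follow with $\delta=2\delta_3/d$. ∎

For the planar bound, we use the following form of Astala's theorem. If $F$ is $K$-quasiconformal on $\mathbb B_{2.9}\subset\mathbb R^2$, then every measurable $E\subset\mathbb B=\mathbb B_{5/2}$ satisfies
$$\frac{|F(E)|}{|F(\mathbb B)|}\ge c_K\Big(\frac{|E|}{|\mathbb B|}\Big)^K .\tag{18}$$
See Astala (1994) and Astala et al. (2009, Chapter 13). The local form follows from the one for entire maps by Stoilow factorization and Koebe's distortion theorem.

**Lemma E.2.** *Let $d=2$. There is $C_1$ such that, for every $\rho\in(0,\frac1{20}]$, every sufficiently flat frame satisfies*
$$\sum_{x\in\rho\mathbb Z^2\cap\mathbb B_{3/2}}\frac{\rho^4}{\int_{\mathbb B(x,\rho)}\hat h\,d\mu}\le\frac{C_1}{\int_{\mathbb B_2}\hat h\,d\mu}.$$
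*The required flatness depends on $\rho$, but $C_1$ does not.*

*Proof.* Consider any sequence of $\eta_n$-flat frames with $\eta_n\to0$. Choose references from Proposition D.5 with $\theta=\frac12$ and $\epsilon_n\to0$. Divide $\hat h\mu$, and the image of $(w\otimes w)\pi$ under $z$, by $\int_{\mathbb B_2}\hat h\,d\mu$.

By Lemmas D.3 and D.2(c), a subsequence converges locally weakly in $\mathbb B_3$ to a measure $\mathfrak h$ and a matrix-valued measure $\mathsf M$. We have $\mathfrak h(\overline{\mathbb B_2})\ge1$. The three parts of Lemma D.2 become
$$\operatorname{div}\big(2\mathsf M+(\operatorname{tr}\mathsf M)I\big)=0,\qquad\operatorname{tr}\mathsf M\le C\mathfrak h,\qquad\mathsf M\succeq c\,\mathfrak hI .$$

Mollify at a small scale $\lambda$, and put $\Sigma=2\mathsf M_\lambda+(\operatorname{tr}\mathsf M_\lambda+\lambda)I$. Since $\mathsf M_\lambda\succeq c'(\operatorname{tr}\mathsf M_\lambda)I$ with $0<c'<\frac12$, the ratio of the eigenvalues of $\Sigma$ is at most
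$$K=\frac{3-2c'}{1+2c'}<3 .$$
A smooth symmetric divergence-free matrix field on a disc is the cofactor matrix of a Hessian. Thus $\Sigma=\operatorname{cof}D^2P$ with $P$ strictly convex, and $\nabla P$ is $K$-quasiconformal. Its Jacobian is $\mathcal J\asymp(\mathfrak h_\lambda+\lambda)^2$, and $|\nabla P(\mathbb B_{5/2})|\gtrsim1$.

Apply (18) to $E=\mathbb B_{5/2}\cap\{\mathcal J<s\}$. It gives $|E|\lesssim s^{1/(K-1)}$. Since $1/(K-1)>\frac12$,
$$\int_{\mathbb B_{5/2}}(\mathfrak h_\lambda+\lambda)^{-1}\,dx\lesssim1 .$$
Apply Cauchy–Schwarz on the disjoint discs $\mathbb B(x,\rho/2)$ and let $\lambda\to0$. We obtain
$$\sum_x\frac{\rho^4}{\mathfrak h(\mathbb B(x,\rho))}\le\frac{C_1}2,$$
with $C_1$ independent of $\rho$ and of the sequence. Masses of open sets are lower semicontinuous under weak convergence. So no sequence with $\eta_n\to0$ can violate the lemma. ∎

**Proof of Theorem 3.2.** Here $h_k=g_k$. Fix a small $\rho$. Choose $\eta\le\eta_*$ small enough for Lemma E.2, with $\eta\ll\rho^2$. Take $M$ and a small $t_0$ as in (16).

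Let $n_k(t)$ be the number of cells meeting $U_k(t)$. For $t\le t_0$, put
$$N(t)=\max\{n_k(t)e_k(t):h_k\le t\},$$
with $N(t)=0$ if $t<h_{\min}$. We distinguish two cases.

Suppose $h_k>t/M$. If $A_j$ meets $U_k(t)$, then $a_k\in U_j(Ct)$ by Corollary B.4. Hence $H_j(Ct)>t/M$, and Lemma E.1 forces $h_j\ge c(\rho)t$. These cells lie in $U_k(Ct)$, which has mass $\lesssim t$. So $n_k(t)e_k(t)\le C(\rho)$.

Suppose instead that $h_k\le t/M$, and use a flat frame. For each grid point $x$ of Lemma E.2, let $j(x)$ label a cell containing it. Then $h_{j(x)}\le\rho^2t$ and
$$\mathbb B(x,\rho)\subset U_{j(x)}(\rho^2t)\subset\mathbb B(x,2\rho).$$
These sections cover $U_k(t)\subset\mathbb B_{\sqrt2+O(\eta)}$. Lemma E.2 therefore gives
$$n_k(t)\le N(\rho^2t)\sum_x\frac1{e_{j(x)}(\rho^2t)}\le\frac{C_2N(\rho^2t)}{e_k(t)},$$
with $C_2>1$ independent of $\rho$.

Thus $N(t)\le\max\{C(\rho),C_2N(\rho^2t)\}$. Iterating,
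$$N(t_0)\le C(\rho)\,h_{\min}^{-\kappa},\qquad\kappa=\frac{\log C_2}{\log\rho^{-2}} .$$

By Theorem 3.1, apart from boundedly many ranks, $h_{\max}\le t_0/M$. Then every $(k,t_0)$ is flat. If $A_j$ meets $U_k(t_0/100)$, then $\mathbb B_1\subset U_j(t_0)\subset\mathbb B_2$ in the flat frame at $(k,t_0)$. So (14) gives $e_j(t_0)\gtrsim e_k(t_0)$.

Chaining along segments shows that all the numbers $e_k(t_0)$ are comparable, with constants depending on $\rho$. At most $C(\rho)$ of the sections $U_k(t_0)$ cover $\Omega$. Hence $e_k(t_0)\ge c(\rho)\bar h$ for all $k$, where $\bar h=\int_\Omega h\,d\mu$. Summing $n_k(t_0)$ over the cover and using (17),
$$r\le C(\rho)\,h_{\min}^{-\kappa}\,\bar h^{-1}\le C(\rho)\,\bar h^{-1-\kappa/\delta_3}.$$
By (8), $\mathcal E\lesssim\bar h$. Since $\kappa\to0$ as $\rho\to0$, the theorem follows. ∎

**Proof of Proposition 3.3.** Extend $\Phi$ by reflection as in Appendix A. It is convex on $\mathbb R^d$, the function $\Phi-\frac12|x|^2$ is periodic, and $\nabla\Phi$ transports one positive periodic Lipschitz density to the other. Such a potential is $C^2$ (Caffarelli, 1992; Cordero-Erausquin, 1999). The Monge–Ampère equation then gives $D^2\Phi\asymp I$. Hence
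$$\mathcal E(\pi)=\int\big[\Phi(x)+\Phi^*(y)-\langle x,y\rangle\big]\,d\pi\asymp\int|y-\nabla\Phi(x)|^2\,d\pi\asymp\int|x-\nabla\Phi^*(y)|^2\,d\pi .$$
Each $\mu_k$ has bounded density, so $\int|x-z|^2d\mu_k\gtrsim g_k^{1+2/d}$ for every $z$. Summing gives $\mathcal E\gtrsim\sum_kg_k^{1+2/d}\ge r^{-2/d}$. ∎
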